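\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{example}[lemma]{Example}
\def\X{\mathbb{X}}
\def\A{\mathbb{A}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\AS{{\rm S}^*}
\def\AW{{\rm W}}
\def\AB{{\rm B}}
\def\uB{{\rm \underline{B}}}

\title{Values of Infinite-State MDPs as Functions of the Discount Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper determines how the optimal expected total cost of a Markov Decision Process with Borel state and action spaces can depend on the discount factor $\alpha$. For setwise continuous transition probabilities and nonnegative costs that are inf-compact in actions, the value functions are exactly the nonnegative, nondecreasing, lower semi-continuous functions satisfying an explicit growth condition. In particular, they can jump on a dense set. For costs in $[0,1]$ and without continuity assumptions, the value functions are exactly the solutions of a system of linear three-point inequalities. For the first class of models, the paper also describes all possible infima $m_\alpha$ of the values over initial states, under each of two standard boundedness assumptions of average-cost theory. Left jumps of $m_\alpha$ can rule out the stronger assumption. Right jumps can allow the weaker one to hold although it fails, at some state, along every sequence of discount factors tending to one.
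\\
\textbf{Keywords} Markov decision process, value function, discount factor, setwise continuity, average cost per unit time
\end{abstract}

\section{Introduction}
This paper asks which functions of the discount factor $\alpha$ are the optimal costs $v_\alpha(x)$ of infinite-state Markov Decision Processes (MDPs). For finite state and action sets, $v_\alpha(x)$ is a minimum of finitely many rational functions \cite{Bl}. The functions arising in that case were characterized by Lehrer, Solan, and Solan \cite{LSS}, and monotonicity and Lipschitz estimates were recently obtained by Feinberg and He \cite{FH}. For Borel MDPs with setwise continuous transition probabilities and nonnegative costs that are inf-compact in actions (Assumption~$\AS$), Feinberg and Kasyanov \cite{FK} proved that $v_\alpha(x)$ is nondecreasing and lower semi-continuous (l.s.c.) in $\alpha$. It is natural to ask whether anything more is true. We know of no counterpart to \cite{LSS} for infinite state spaces, even with bounded costs.

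The same question for $m_\alpha=\inf_x v_\alpha(x)$ is relevant to average costs per unit time. Assumption~$\AB$, which was introduced in \cite{Schal} and applied to noncompact action sets in \cite{HL}, requires that $v_\alpha(x)-m_\alpha$ be bounded in $\alpha$. Assumption~$\uB$ of \cite{FKZ} requires only a finite lower limit as $\alpha\uparrow1$. Lower limits along a fixed sequence of discount factors are also in use; see \cite{Schal,FKP}. The existence of stationary optimal policies under Assumptions~$\AS$ and $\uB$ was proved in \cite{FK}. That proof takes considerable care over possible jumps of $m_\alpha$, but no jumps are exhibited there. In particular, the example in \cite{FK} separating Assumptions~$\AB$ and $\uB$ has bounded costs, and so its function $m_\alpha$ is continuous.

Theorem~\ref{th:gen} shows that one growth condition has to be added to the two properties from \cite{FK} to characterize value functions under Assumption~$\AS$. Theorem~\ref{th:bd} characterizes the value functions of arbitrary MDPs with costs in $[0,1]$. It implies that the normalized values of MDPs with bounded costs of either sign are exactly the bounded, Lipschitz, semiconcave functions of $-\ln(1-\alpha)$. Under Assumption~$\AS$, Theorem~\ref{th:m} describes the functions $m_\alpha$ allowed by Assumption~$\uB$ and those allowed by Assumption~$\AB$. Theorem~\ref{th:seq} determines for which of them Assumption~$\uB$ can always be checked along one sequence. Section~\ref{s:ex} shows that this is not so for all of them. It also shows that, for costs in $[0,1]$, weakly continuous models have strictly more value functions than models satisfying Assumption~$\AS$.

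Some of our tools are classical. The extremal role of intervals in Theorem~\ref{th:bd} comes from the Markov moment problem \cite{KS}, and its three-point condition is in the spirit of generalized convexity \cite{Be}. The description of semiconcave functions as envelopes of smooth ones is standard \cite{CS}. For finite MDPs, the monotonicity of $(1-\alpha)m_\alpha$ in Lemma~\ref{lm:cmp} follows from \cite[Theorem 3.10(a)]{FH}.

\section{MDPs and Their Cost Sequences}\label{s:model}
We consider MDPs $(\X,\A,\{A(x)\},c,q)$ in the setting of \cite{FK}. The state space $\X$ and the action space $\A$ are Borel subsets of Polish spaces. The graph ${\rm Gr}(A)$ of the action sets is Borel and admits a Borel selector. The transition probability $q$ is a Borel stochastic kernel, and the cost $c:{\rm Gr}(A)\to[0,+\infty]$ is Borel. Negative costs are allowed only in Corollary~\ref{cor:sc}. Policies may be randomized and history-dependent. We write $y^+=\max\{y,0\}$ and set $0^0=1$ and $0\cdot\infty=0$.

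For a sequence $z=(z_0,z_1,\ldots)$, let $\hat z(\alpha):=\sum_{t\ge0}z_t\alpha^t$. The \emph{cost sequence} of a policy $\pi$ at a state $x$ is $z_t:=\E_x^\pi c(x_t,a_t)$. In terms of this sequence, for $\alpha\in[0,1]$,
\[
v^\pi_{T,\alpha}(x)=\sum_{t<T}z_t\alpha^t,\qquad v_\alpha^\pi(x)=\hat z(\alpha),\qquad w^\pi(x)=\limsup_{T\to\infty}\frac1T v^\pi_{T,1}(x).
\]
The infima of these costs over all policies are denoted by $v_{T,\alpha}(x)$, $v_\alpha(x)$, and $w(x)$. An MDP \emph{realizes} a function $f$ if it has a state $x$ with $v_\alpha(x)=f(\alpha)$ for all $\alpha$ in the domain of $f$. We use two continuity assumptions, taken from \cite{FK} and \cite{Schal} respectively.

\medskip
\noindent\textbf{Assumption $\AS$.} For each $x\in\X$, the sets $\{a\in A(x):c(x,a)\le\lambda\}$, $\lambda\in\R$, are compact, and $\int h(y)q(dy|x,a)$ is continuous in $a\in A(x)$ for every bounded Borel function $h$.

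\medskip
\noindent\textbf{Assumption $\AW$.} The map $A$ is compact-valued and upper semi-continuous, $c$ is l.s.c.\ on ${\rm Gr}(A)$, and $q$ is weakly continuous on ${\rm Gr}(A)$.

\begin{proposition}[{\cite[Theorem 3.1]{FK}}]\label{pr:FK}
Under Assumption~$\AS$, for each $\alpha\in[0,1]$ the functions $v_{T,\alpha}$ and $v_\alpha$ are Borel, $v_{T,\alpha}\uparrow v_\alpha$ as $T\to\infty$, and $v_\alpha^\phi=v_\alpha$ for some stationary policy $\phi$. For each $x\in\X$, the function $\alpha\mapsto v_\alpha(x)$ is nondecreasing and l.s.c.\ on $[0,1]$.
\end{proposition}

A nondecreasing function is l.s.c.\ if and only if it is left-continuous. The next lemma turns a set of sequences into an MDP. We give $Z:=[0,+\infty]^{\{0,1,\ldots\}}$ the product topology, which is compact and metrizable.

\begin{lemma}\label{lm:real}
Let $K\subset Z$ be nonempty and compact, and let $f(\alpha):=\inf_{z\in K}\hat z(\alpha)$, $\alpha\in[0,1]$. Then $f$ is realized by a countable-state MDP satisfying Assumption~$\AS$. If $f(0)<+\infty$, its one-step costs can be chosen finite.
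\end{lemma}
\begin{proof}
The states are $x^0$, a cost-free absorbing state $\Delta$, and the triples $(t,k,i)$ of positive integers with $i\le t$. Let $A(x^0)=K$ and $c(x^0,z)=z_0$. The action $z$ leads to $(t,k,1)$ with probability
\[
2^{-t-k}\min\{1,(z_t-k+1)^+\},
\]
and to $\Delta$ with the remaining probability. Every other state has one action. For $i<t$, the process moves from $(t,k,i)$ to $(t,k,i+1)$ at no cost. From $(t,k,t)$ it moves to $\Delta$ at the cost $2^{t+k}$.

If $z$ is chosen, the expected cost at time $t\ge1$ is $\sum_{k\ge1}\min\{1,(z_t-k+1)^+\}=z_t$. Hence $v_\alpha(x^0)=f(\alpha)$. The displayed probabilities are continuous in $z$ and have the summable bound $2^{-t-k}$, so $q$ is setwise continuous. The level sets of $c(x^0,\cdot)$ are compact. If $f(0)<+\infty$, deleting the actions with $z_0=+\infty$ changes neither these sets nor the values.
\end{proof}

\section{Expected Total Costs}
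\subsection{Nonnegative Costs}
The following theorem is the converse to Proposition~\ref{pr:FK}. Its additional condition says that a value function increases at a definite rate while it stays away from its maximum.

\begin{theorem}\label{th:gen}
A function $f:[0,1]\to[0,+\infty]$ is realized by an MDP satisfying Assumption~$\AS$ if and only if
\begin{itemize}
\item[{\rm(i)}] $f$ is nondecreasing and l.s.c., and
\item[{\rm(ii)}] for each real $\lambda<f(1)$ there are $\varepsilon>0$ and an integer $N\ge1$ such that
\begin{equation}\label{eq:growth}
f(\beta)-f(\alpha)\ge\varepsilon(\beta^N-\alpha^N)\quad\mbox{whenever } 0\le\alpha\le\beta\le1\mbox{ and }f(\beta)\le\lambda.
\end{equation}
\end{itemize}
The MDP can be chosen with a countable state space and, if $f(0)<+\infty$, with finite one-step costs.
\end{theorem}

For example, $h(\alpha)+\varepsilon\alpha$ is realized for every $\varepsilon>0$ and every nondecreasing left-continuous $h:[0,1]\to[0,+\infty)$. So a finite value function can jump at every rational point of $(0,1)$, and it can have a singular continuous part. Neither the Cantor function nor $e^{-1/\alpha}$ is realized under Assumption~$\AS$.

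\begin{proof}
\emph{Necessity.} Let $f(\alpha)=v_\alpha(x)$. Proposition~\ref{pr:FK} gives (i). For $\lambda<f(1)$, it also gives $N\ge1$ and $\eta>0$ with $v_{N+1,1}(x)\ge\lambda+\eta$. Let $\alpha<\beta$ and $f(\beta)\le\lambda$, and let $z$ be the cost sequence at $x$ of a policy optimal for the discount factor $\beta$. Then $z_0\le\lambda$, and therefore $z_1+\ldots+z_N\ge\eta$. Since $ty^{t-1}\ge y^{N-1}$ for $y\in[0,1]$ and $1\le t\le N$,
\[
f(\beta)-f(\alpha)\ge\hat z(\beta)-\hat z(\alpha)\ge\sum_{t=1}^N z_t(\beta^t-\alpha^t)\ge\frac{\eta}{N}(\beta^N-\alpha^N).
\]

\emph{Sufficiency.} By Lemma~\ref{lm:real}, it is enough to find a compact set $K\subset Z$ with $f=\inf_{z\in K}\hat z$. Let $K_\infty:=\{z\in Z:z_0\ge f(1)\}$. This set is compact, and $\min_{z\in K_\infty}\hat z\equiv f(1)\ge f$. If $f$ is constant, take $K=K_\infty$.

Otherwise choose real numbers $f(0)=\lambda_0<\lambda_1<\ldots$ tending to $f(1)$. Fix $n\ge1$, and let $\varepsilon\le1/n$ and $N$ satisfy \eqref{eq:growth} for $\lambda=\lambda_n$. Since $f$ is l.s.c., the set
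\[
E_n:=\{(\beta,y)\in[0,1]\times[\lambda_{n-1},\lambda_n]:f(\beta)\le y\}
\]
is compact. To $(\beta,y)\in E_n$ we assign the sequence
\[
z_0=y-\varepsilon\beta^N\sum_{t>N}t^{-3},\qquad z_1=\ldots=z_N=0,\qquad z_t=\varepsilon t^{-3}\beta^{N-t}\quad(t>N),
\]
where $\beta^{N-t}=+\infty$ if $\beta=0$. Then $\hat z(\beta)=y\ge f(\beta)$, and $\hat z(\alpha)=+\infty$ for $\alpha>\beta$. For $\alpha<\beta$ we have $1-(\alpha/\beta)^t\le t(1-(\alpha/\beta)^N)$. Together with $\sum_{t\ge2}t^{-2}<1$ and \eqref{eq:growth}, this gives
\[
\hat z(\alpha)=y-\varepsilon\beta^N\sum_{t>N}\frac{1-(\alpha/\beta)^t}{t^3}\ge f(\beta)-\varepsilon(\beta^N-\alpha^N)\ge f(\alpha).
\]
Thus $\hat z\ge f$ on $[0,1]$. In particular, $z_0\ge0$ and $z\in Z$. The map $(\beta,y)\mapsto z$ is continuous, so its image $K_n$ is compact.

Let $K:=K_\infty\cup\bigcup_{n\ge1}K_n$. Since $z_0\ge\lambda_{n-1}-1/n$ on $K_n$, every limit of points taken from sets $K_n$ with $n\to\infty$ belongs to $K_\infty$. Hence $K$ is compact. We have shown that $\hat z\ge f$ for all $z\in K$. If $f(\beta)=f(1)$, equality at $\beta$ is attained in $K_\infty$. If $f(\beta)<f(1)$, then $(\beta,f(\beta))\in E_n$ for some $n$, and equality is attained in $K_n$.
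\end{proof}

\subsection{Bounded Costs}
In this subsection $\alpha\in(0,1)$. Let $\Gamma:=\{(r,s):0\le r\le s\le+\infty\}$, which is a compact set. For $(r,s)\in\Gamma$, let $z_t^{r,s}$ be the length of $[t,t+1]\setminus[r,s]$. This sequence describes paying at the unit rate, except during the time interval $[r,s]$. Its discounted cost is
\[
G_{r,s}(\alpha):=\sum_{t\ge0}z_t^{r,s}\alpha^t=\int_0^r\alpha^{\lfloor\tau\rfloor}d\tau+\int_s^\infty\alpha^{\lfloor\tau\rfloor}d\tau,
\]
and it is continuous in $(r,s)\in\Gamma$.

\begin{theorem}\label{th:bd}
For a function $f:(0,1)\to\R$ the following statements are equivalent:
\begin{itemize}
\item[{\rm(a)}] $f$ is realized by an MDP with $0\le c\le1$;
\item[{\rm(b)}] for all $0<\alpha<\beta<\gamma<1$ and all $p_1,p_2,p_3\ge0$,
\begin{equation}\label{eq:three}
p_1f(\alpha)-p_2f(\beta)+p_3f(\gamma)\le\sum_{t\ge0}(p_1\alpha^t-p_2\beta^t+p_3\gamma^t)^+;
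\end{equation}
\item[{\rm(c)}] $f=\min_{(r,s)\in C}G_{r,s}$ for some nonempty compact set $C\subset\Gamma$;
\item[{\rm(d)}] $f$ is realized by a countable-state MDP with $0\le c\le1$ satisfying Assumption~$\AW$.
\end{itemize}
If these statements hold and $f$ is unbounded, then the MDP in {\rm(d)} can be chosen to satisfy Assumption~$\AS$ as well.
\end{theorem}

So a function is realized with costs in $[0,1]$ as soon as each of its restrictions to three points is. Moreover, at a given initial state, every such MDP has the same values as the problem of picking one cost-free time interval from a fixed menu. Proposition~\ref{pr:SW} shows that the last assertion of the theorem fails for some bounded $f$. We do not determine for which bounded $f$ it holds. If the range of the costs is not prescribed, this distinction disappears.

\begin{corollary}\label{cor:sc}
Let $f:(0,1)\to\R$, and define $g:(0,+\infty)\to\R$ by $g(-\ln(1-\alpha))=(1-\alpha)f(\alpha)$. Then $f$ is realized by an MDP with bounded real-valued costs if and only if $g$ is bounded, $g$ is Lipschitz, and $g(\sigma)-M\sigma^2$ is concave for some $M>0$. The MDP can be chosen to have a countable state space and to satisfy Assumptions~$\AS$ and $\AW$.
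\end{corollary}

For example, with bounded costs $(1-\alpha)v_\alpha(x)$ can equal $-|\sin\ln(1-\alpha)|$, but it cannot equal $|\sin\ln(1-\alpha)|$. The main step towards Theorem~\ref{th:bd} is a comparison of $f$ with the functions $G_{r,s}$.

\begin{lemma}\label{lm:three}
Let $f$ satisfy Theorem~\ref{th:bd}{\rm(b)}. Let $0<\alpha<\beta<\gamma<1$ and $0\le r<s\le+\infty$, and suppose that $G_{r,s}(\beta)=f(\beta)$. Then:
\begin{itemize}
\item[{\rm(i)}] if $s=+\infty$, then $G_{r,s}(\alpha)\ge f(\alpha)$;
\item[{\rm(ii)}] if $r=0$ and $s<+\infty$, then $G_{r,s}(\gamma)\ge f(\gamma)$;
\item[{\rm(iii)}] in every case, $G_{r,s}(\alpha)\ge f(\alpha)$ or $G_{r,s}(\gamma)\ge f(\gamma)$.
\end{itemize}
\end{lemma}
\begin{proof}
Write $z=z^{r,s}$, $G=G_{r,s}$, and $e_t=p_1\alpha^t-p_2\beta^t+p_3\gamma^t$. Suppose that $p_1,p_2,p_3\ge0$ are such that
\begin{equation}\label{eq:sign}
e_t\ge0\ \mbox{ if }z_t>0,\qquad e_t\le0\ \mbox{ if }z_t<1.
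\end{equation}
Then $\sum_te_t^+=\sum_tz_te_t=p_1G(\alpha)-p_2G(\beta)+p_3G(\gamma)$, and \eqref{eq:three} becomes
\begin{equation}\label{eq:two}
p_1(G(\alpha)-f(\alpha))+p_3(G(\gamma)-f(\gamma))\ge0.
\end{equation}
Let $i=\lfloor r\rfloor$ and $j=\lfloor s\rfloor\le+\infty$. If $z_t<1$, then $i\le t\le j$. If $z_t>0$, then $t\le i$ or $t\ge j$, and necessarily $t\ge j$ when $r=0$. Hence \eqref{eq:sign} holds for $(p_1,p_2,p_3)=((\beta/\alpha)^i,1,0)$ in case (i), and for $(0,1,(\beta/\gamma)^j)$ in case (ii). Inequality \eqref{eq:two} now gives (i) and (ii).

By (i), it remains to prove (iii) for $s<+\infty$. Let $y_t=(\beta/\gamma)^t$ and $\kappa=\ln(\alpha/\gamma)/\ln(\beta/\gamma)>1$. Let $y\mapsto p_2y-p_3$ be the line that meets the graph of $y^\kappa$ at $y_j$ and $y_i$; if $i=j$, take the tangent at this point. The function $y^\kappa$ is increasing and strictly convex on $[0,+\infty)$, and $y_j>0$. Therefore $p_2,p_3>0$. With $p_1=1$,
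\begin{equation}\label{eq:et}
e_t=\gamma^t(y_t^\kappa-p_2y_t+p_3).
\end{equation}
This number is zero for $t\in\{i,j\}$, negative for $i<t<j$, and positive for all other $t$. So \eqref{eq:sign} holds, and \eqref{eq:two} gives (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:bd}]
The implication (d)$\Rightarrow$(a) is trivial.

(a)$\Rightarrow$(b). The function $f$ is a pointwise infimum of functions $\hat z$ with $0\le z_t\le1$. Choose one of them with $\hat z(\beta)\le f(\beta)+\varepsilon$. With $e_t$ as above, the left-hand side of \eqref{eq:three} is at most $\sum_tz_te_t+p_2\varepsilon\le\sum_te_t^++p_2\varepsilon$. Let $\varepsilon\downarrow0$.

(b)$\Rightarrow$(c). The set $C:=\{(r,s)\in\Gamma:G_{r,s}\ge f\mbox{ on }(0,1)\}$ is compact. Fix $\beta\in(0,1)$. We need $(r,s)\in C$ with $G_{r,s}(\beta)=f(\beta)$. Taking one nonzero coefficient in \eqref{eq:three} shows that $0\le f(\alpha)\le1/(1-\alpha)$ for all $\alpha$. If $f(\beta)=1/(1-\beta)$, take $(r,s)=(0,0)$. If $f(\beta)=0$, then \eqref{eq:three} with $p_1=p_3=1$ and $p_2\to\infty$ gives $f\equiv0$, and we take $(r,s)=(0,+\infty)$.

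In the remaining case, for $\theta\in[0,f(\beta)]$ define $r(\theta)<s(\theta)$ by
\[
\int_0^{r(\theta)}\beta^{\lfloor\tau\rfloor}d\tau=\theta,\qquad\int_{s(\theta)}^\infty\beta^{\lfloor\tau\rfloor}d\tau=f(\beta)-\theta.
\]
This is a continuous path in $\Gamma$ with $r(0)=0$, $s(0)<+\infty$, and $s(f(\beta))=+\infty$. The functions $G_\theta:=G_{r(\theta),s(\theta)}$ satisfy $G_\theta(\beta)=f(\beta)$. The sets
\[
\begin{aligned}
U&:=\{\theta:G_\theta(\alpha)<f(\alpha)\mbox{ for some }\alpha\in(0,\beta)\},\\
V&:=\{\theta:G_\theta(\gamma)<f(\gamma)\mbox{ for some }\gamma\in(\beta,1)\}
\end{aligned}
\]
are open in $[0,f(\beta)]$. By Lemma~\ref{lm:three}, $f(\beta)\notin U$, $0\notin V$, and $U\cap V=\emptyset$. Since an interval is connected, some $\theta$ belongs to neither set. For this $\theta$ we have $(r(\theta),s(\theta))\in C$.

(c)$\Rightarrow$(d). The states are $0,1,\ldots$ and $d_0,d_1,\ldots,d_\infty$. All of them are isolated except $d_\infty=\lim_n d_n$. Each state $d_n$ has one action. The states $d_0$ and $d_\infty$ are absorbing, with costs $1$ and $0$ respectively. For $0<n<\infty$, the process moves from $d_n$ to $d_{n-1}$ at no cost.

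At a state $k$ one can wait, which costs $1$ and leads to $k+1$. The other actions at $k$ form the compact set $C_k:=\{(r,s)\in C:k\le r\le k+1\}$, which may be empty. The action $(r,s)$ costs $z_k^{r,s}$ and leads to a random state $d_R$, where
\[
P(R\ge n)=\min\{1,(s-k-n)^+\}=1-z^{r,s}_{k+n},\qquad n=1,2,\ldots.
\]
The costs and these probabilities are continuous on $C_k$, and Assumption~$\AW$ holds.

Start at $0$, wait until $k$, and choose $(r,s)\in C_k$. The cost at time $k+n$ is $0$ if $R\ge n$ and $1$ otherwise, so the cost sequence is $z^{r,s}$. Waiting forever costs $G_{\infty,\infty}\ge f$. The cost of every policy is a mixture of these costs. Hence $v_\alpha(0)=f(\alpha)$.

Finally, let $f$ be unbounded. Since $G_{r,\infty}\le r$, no point of $C_k$ has $s=+\infty$. By compactness, $s$ is bounded on $C_k$. Thus only finitely many states are reachable from $k$ in one step, and their probabilities are continuous in the action. So Assumption~$\AS$ holds.
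\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sc}]
Let $\sigma=-\ln(1-\alpha)$. If $|z_t|\le M$ for all $t$, then $|\hat z^{(k)}(\alpha)|\le Mk!(1-\alpha)^{-k-1}$. The function $g_z(\sigma):=(1-\alpha)\hat z(\alpha)$ has the derivatives
\[
g_z'=(1-\alpha)^2\hat z'-(1-\alpha)\hat z,\qquad g_z''=(1-\alpha)^3\hat z''-3(1-\alpha)^2\hat z'+(1-\alpha)\hat z.
\]
Therefore
\begin{equation}\label{eq:der}
|g_z|\le M,\qquad|g_z'|\le2M,\qquad|g_z''|\le6M.
\end{equation}
An infimum $g$ of such functions is bounded and Lipschitz, and $g(\sigma)-3M\sigma^2$ is concave. This proves necessity.

Conversely, choose $M>0$ such that $|g|\le M$, $g$ is $M$-Lipschitz, and $g(\sigma)-M\sigma^2$ is concave. Fix $\beta\in(0,1)$, and set $\sigma_0=-\ln(1-\beta)$, $d=\sigma-\sigma_0$, and $y=\tanh(d/2)$. By concavity there is $p$ with $g(\sigma)\le g(\sigma_0)+pd+Md^2$ for all $\sigma>0$, and the Lipschitz bound gives $|p|\le M$. We claim that
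\begin{equation}\label{eq:sup}
g(\sigma)\le g(\sigma_0)+2py+16My^2,\qquad\sigma>0.
\end{equation}
If $|y|\le1/2$, then $d=2(y+y^3/3+\ldots)$ satisfies $|d-2y|\le y^2$ and $|d|\le3|y|$, and \eqref{eq:sup} follows. If $|y|>1/2$, then $g(\sigma)-g(\sigma_0)-2py\le4M\le16My^2$.

Now $y=2P(\alpha)-1$, where $P(\alpha)=(1-\beta)/(2-\beta-\alpha)$ is a probability generating function. The Taylor coefficients of $P(\alpha)/(1-\alpha)$ and $P(\alpha)^2/(1-\alpha)$ therefore lie in $[0,1]$. So the right-hand side of \eqref{eq:sup} equals $(1-\alpha)\hat z(\alpha)$ for a sequence with $|z_t|\le L:=83M$. This sequence satisfies $\hat z\ge f$ and $\hat z(\beta)=f(\beta)$, and $L$ does not depend on $\beta$.

Hence $(f(\alpha)+2L/(1-\alpha))/(3L)$ is a pointwise minimum of power series with coefficients in $[1/3,1]$. It is unbounded, and it satisfies \eqref{eq:three} by the proof of (a)$\Rightarrow$(b). Realize it by Theorem~\ref{th:bd} under Assumptions~$\AS$ and $\AW$, and replace the costs $c$ with $3Lc-2L$.
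\end{proof}

\section{Average Costs Per Unit Time}
For $\alpha\in[0,1)$ let
\[
m_\alpha:=\inf_{x\in\X}v_\alpha(x),\quad u_\alpha(x):=v_\alpha(x)-m_\alpha,\quad u(x):=\liminf_{\alpha\uparrow1}u_\alpha(x),\quad w^*:=\inf_{x\in\X}w(x).
\]
We call $\mu(\alpha):=(1-\alpha)m_\alpha$, $\alpha\in(0,1)$, the \emph{normalized minimum} of the MDP. If $w^*<+\infty$, then $\limsup_{\alpha\uparrow1}\mu(\alpha)\le w^*$ by \cite[Lemma 1.2]{Schal}, and so the nondecreasing function $m_\alpha$ is finite. We include this standing condition of \cite{FK} in both boundedness assumptions.

\medskip
\noindent\textbf{Assumption $\uB$.} $w^*<+\infty$, and $u(x)<+\infty$ for each $x\in\X$.

\medskip
\noindent\textbf{Assumption $\AB$.} $w^*<+\infty$, and $\sup_{\alpha\in[0,1)}u_\alpha(x)<+\infty$ for each $x\in\X$.

\begin{theorem}\label{th:m}
Let $\mu:(0,1)\to[0,+\infty)$.
\begin{itemize}
\item[{\rm(i)}] The function $\mu$ is the normalized minimum of an MDP satisfying Assumptions~$\AS$ and $\uB$ if and only if it is nondecreasing and bounded.
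\item[{\rm(ii)}] It is the normalized minimum of an MDP satisfying Assumptions~$\AS$ and $\AB$ if and only if it is nondecreasing, bounded, and
\begin{equation}\label{eq:left}
\sup_{\alpha\in(0,1)}\frac{\mu(\alpha)-\mu(\alpha-)}{1-\alpha}<+\infty.
\end{equation}
\end{itemize}
In both cases the MDP can be chosen deterministic, with a countable state space, finite action sets, and finite one-step costs.
\end{theorem}

Condition \eqref{eq:left} says that the left jumps $m_\alpha-m_{\alpha-}$ are bounded. The right jumps have a different effect. For a bounded nondecreasing function $\mu$ and $0<\alpha\le\beta<1$, let
\[
\rho(\alpha,\beta):=\frac{\mu(\beta)-\mu(\alpha)}{1-\alpha},
\]
and define $\rho(\alpha,\beta\pm)$ in the same way with $\mu(\beta\pm)$ in place of $\mu(\beta)$. Set
\[
I(\delta,\beta):=\inf_{\alpha\in[\delta,\beta]}\rho(\alpha,\beta+),\qquad J(\mu):=\sup_{\delta\in(0,1)}\limsup_{\beta\uparrow1}I(\delta,\beta).
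\]
Taking $\alpha=\beta$ shows that $0\le J(\mu)\le\limsup_{\beta\uparrow1}(m_{\beta+}-m_\beta)$. Thus $J(\mu)=0$ if $\mu$ is right-continuous. By \eqref{eq:der}, this is so when the costs are bounded.

\begin{theorem}\label{th:seq}
Let $\mu:(0,1)\to[0,+\infty)$ be nondecreasing and bounded.
\begin{itemize}
\item[{\rm(i)}] If $J(\mu)<+\infty$, there is a sequence $\alpha_n\uparrow1$, depending only on $\mu$, with the following property. For every MDP with the normalized minimum $\mu$ satisfying Assumptions~$\AS$ and $\uB$,
\[
u(x)\le\liminf_{n\to\infty}u_{\alpha_n}(x)\le u(x)+J(\mu),\qquad x\in\X.
\]
\item[{\rm(ii)}] If $J(\mu)=+\infty$, there is a deterministic MDP with finite action sets and the normalized minimum $\mu$ that satisfies Assumptions~$\AS$, $\AW$, and $\uB$ and has the following property. For every sequence $\alpha_n\to1$ in $(0,1)$, there is a state $x$ with $u_{\alpha_n}(x)\to+\infty$.
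\end{itemize}
\end{theorem}

The state space in (ii) has to be uncountable, because countably many sequences can be merged by a diagonal argument. We also record that the following limit relations, obtained under Assumption~$\AB$ in \cite{HL,Schal}, require only Assumption~$\uB$.

\begin{corollary}\label{cor:lim}
Under Assumptions~$\AS$ and $\uB$, for every average-cost optimal policy $\pi$ and every $x\in\X$,
\[
\lim_{\alpha\uparrow1}(1-\alpha)m_\alpha=\lim_{\alpha\uparrow1}(1-\alpha)v_\alpha(x)=\lim_{T\to\infty}\frac1Tv^\pi_{T,1}(x)=w^*.
\]
\end{corollary}

These results rest on two lemmas. The first bounds the relative values in terms of $\mu$, and the second provides MDPs in which this bound is nearly attained.

\begin{lemma}\label{lm:cmp}
Let Assumption~$\AS$ hold, and let $w^*<+\infty$. Then the normalized minimum $\mu$ is nondecreasing, $\mu\le w^*$, and
\begin{equation}\label{eq:cmp}
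u_\alpha(x)\le u_\beta(x)+\frac{\mu(\beta)-\mu(\alpha)}{1-\alpha},\qquad x\in\X,\ 0<\alpha\le\beta<1.
\end{equation}
\end{lemma}
\begin{proof}
To prove \eqref{eq:cmp}, we may assume that $v_\beta(x)<+\infty$. Let $\phi$ be a stationary policy with $v^\phi_\beta=v_\beta$, and let $z$ be its cost sequence at $x$. The numbers $V_t:=\E_x^\phi u_\beta(x_t)$ are nonnegative, and they are finite because $\beta^tV_t\le v_\beta(x)$. The Markov property gives
\[
z_t=\mu(\beta)+V_t-\beta V_{t+1}\le\mu(\beta)+V_t-\alpha V_{t+1}.
\]
Multiplying by $\alpha^t$ and summing, we get $v_\alpha(x)\le\mu(\beta)/(1-\alpha)+u_\beta(x)$, which is \eqref{eq:cmp}. Taking the infimum over $x$ gives $\mu(\alpha)\le\mu(\beta)$. Hence $\mu\le\mu(1-)\le w^*$.
\end{proof}

Now let $\mu:(0,1)\to[0,+\infty)$ be any bounded nondecreasing function, and let $b:=\mu(1-)$. Choose
\begin{itemize}
\item numbers $0<\gamma_1<\gamma_2<\ldots$ tending to $1$;
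\item a countable dense set $D\subset(0,1)$ containing all $\gamma_n$ and all discontinuity points of $\mu$;
\item integers $\tau_n\ge0$ with $\tau_n\to\infty$ and $\tau_n(b-\mu(\gamma_n))\le1$.
\end{itemize}
Write $\gamma(\alpha):=\min\{\gamma_n:\gamma_n\ge\alpha\}$. We define a deterministic MDP $\mathcal M$. It has the \emph{waiting states} $k=0,1,\ldots$ and, for each $\beta\in D$ and $j=1,2,\ldots$, a \emph{$\beta$-track} consisting of the states $(\beta,j,t)$, $t=0,1,\ldots$.

At a waiting state $k$ every action costs $b$. One can move to $k+1$, or to $(\gamma_n,1,0)$ for any of the finitely many $n$ with $\tau_n=k$. At the state $(\beta,j,t)$ there are two actions:
\[
\begin{aligned}
&\mbox{\emph{continue} to }(\beta,j,t+1)&&\mbox{at the cost }\ \mu(\beta)+\frac{\beta^{-t}}{j(t+1)(t+2)};\\
&\mbox{\emph{exit} to the state }0&&\mbox{at the cost }\ b(t+1)\beta^{-t}.
\end{aligned}
\]

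\begin{lemma}\label{lm:M}
The MDP $\mathcal M$ satisfies Assumptions~$\AS$ and $\uB$, and its normalized minimum is $\mu$. There are finite constants $M(x)$ such that, for all $\alpha\in(0,1)$ and all states $x$,
\begin{equation}\label{eq:M}
\rho(\alpha,\gamma(\alpha))\le u_\alpha(0)\le\rho(\alpha,\gamma(\alpha))+b+2,\qquad u_\alpha(x)\le u_\alpha(0)+M(x).
\end{equation}
\end{lemma}
\begin{proof}
Assumption~$\AS$ holds because the action sets are finite. Waiting forever shows that $w^*\le b$. Fix $\alpha\in(0,1)$.

\emph{Lower bounds.} Consider a trajectory with costs $c_0,c_1,\ldots$. Let $\theta\in[0,b]$ satisfy $\theta\le\mu(\beta)$ for every $\beta\ge\alpha$ such that the trajectory visits a $\beta$-track. We claim that
\begin{equation}\label{eq:traj}
\sum_{t\ge0}\alpha^t(c_t-\theta)\ge0.
\end{equation}
The negative parts of the terms are summable. So we may group the terms into single steps at waiting states and maximal stays in tracks. A step at a waiting state costs $b\ge\theta$. In a $\beta$-track with $\beta\ge\alpha$, every cost is at least $\mu(\beta)\ge\theta$.

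Consider a stay in a $\beta$-track with $\beta<\alpha$. If the stay is infinite, it contributes $+\infty$. Otherwise it consists of $l\ge0$ continuations and an exit from a state $(\beta,j,t)$ with $t\ge l$. The exit cost, discounted to the beginning of the stay, is
\[
\alpha^lb(t+1)\beta^{-t}\ge b(l+1)\ge\theta(1+\alpha+\ldots+\alpha^l).
\]
So this stay also makes a nonnegative contribution, and \eqref{eq:traj} is proved.

The choice $\theta=\mu(\alpha)$ is allowed for every trajectory. A trajectory starting at $0$ visits no tracks other than $\gamma_n$-tracks, so $\theta=\mu(\gamma(\alpha))$ is allowed for it. Therefore
\[
m_\alpha\ge\frac{\mu(\alpha)}{1-\alpha},\qquad v_\alpha(0)\ge\frac{\mu(\gamma(\alpha))}{1-\alpha}.
\]

\emph{Upper bounds.} If $\beta\in D$ and $\beta\ge\alpha$, continuing forever gives $v_\alpha(\beta,j,0)\le\mu(\beta)/(1-\alpha)+1/j$. By the choice of $D$, the infimum of $\mu(\beta)$ over such $\beta$ is $\mu(\alpha)$. Hence $m_\alpha=\mu(\alpha)/(1-\alpha)$.

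Let $\gamma(\alpha)=\gamma_n$. Starting at $0$, move to the waiting state $\tau_n$, enter $(\gamma_n,1,0)$, and continue forever. This gives
\[
v_\alpha(0)-\frac{\mu(\gamma_n)}{1-\alpha}\le(\tau_n+1)(b-\mu(\gamma_n))+1\le b+2.
\]
The bounds on $u_\alpha(0)$ follow. From every state $x$ there is a finite path to $0$. If $M(x)$ is its undiscounted cost, then $v_\alpha(x)\le M(x)+v_\alpha(0)$. This proves \eqref{eq:M}. Finally, \eqref{eq:M} gives $u_{\gamma_n}(x)\le b+2+M(x)$ for all $n$, and so Assumption~$\uB$ holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:m}]
Statement (i) follows from Lemmas~\ref{lm:cmp} and \ref{lm:M}. For (ii), let Assumptions~$\AS$ and $\AB$ hold, and fix a state $x$. By Proposition~\ref{pr:FK}, $v_\alpha(x)$ is left-continuous in $\alpha$. Hence
\[
m_\alpha-m_{\alpha-}\le v_\alpha(x)-m_{\alpha-}=\lim_{\beta\uparrow\alpha}u_\beta(x)\le\sup_{\beta\in[0,1)}u_\beta(x),
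\]
which gives \eqref{eq:left}.

Conversely, let $\mu$ be nondecreasing and bounded, and let the supremum $L$ in \eqref{eq:left} be finite. For each $\beta\in[1/2,1)$ choose $0<\beta'<\beta<\beta''<1$ such that
\[
\mu(\beta-)-\mu(\beta')\le1-\beta,\qquad\mu(\beta'')-\mu(\beta+)\le1-\beta''.
\]
Then $\rho(\alpha,\beta)\le L+1$ for $\alpha\in(\beta',\beta]$, and $\rho(\alpha,\beta'')\le1$ for $\alpha\in(\beta,\beta'')$.

Cover each segment $[1-2^{-k},1-2^{-k-1}]$, $k\ge1$, by finitely many intervals $(\beta',\beta'')$ with $\beta$ in this segment, and collect the corresponding points $\beta$ and $\beta''$. Only finitely many of the collected points lie below any given number less than $1$. So they can be listed as $\gamma_1<\gamma_2<\ldots$ with $\gamma_n\uparrow1$. For this sequence, $\rho(\alpha,\gamma(\alpha))\le L+1$ for all $\alpha\ge1/2$. By \eqref{eq:M}, in the MDP $\mathcal M$ each function $\alpha\mapsto u_\alpha(x)$ is bounded on $[1/2,1)$. On $[0,1/2]$ it is bounded by $v_{1/2}(x)<+\infty$. Thus Assumption~$\AB$ holds.
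\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:seq}]
(i) Let $J=J(\mu)$ and $\delta_k=1-2^{-k}$. Choose $\beta_1<\beta_2<\ldots$ with $\beta_k\in(\delta_k,1)$ such that $I(\delta_k,\beta)<J+1/k$ for all $\beta\in[\beta_k,1)$. For each $\beta\in[\beta_k,\beta_{k+1}]$ there are $\alpha^-\in[\delta_k,\beta)$ and $\alpha^+\in[\delta_k,\beta]$ with
\[
\rho(\alpha^-,\beta-)<1/k,\qquad\rho(\alpha^+,\beta+)<J+1/k.
\]
Then $\rho(\alpha^-,\gamma)<1/k$ for $\gamma\in(\alpha^-,\beta)$, and $\rho(\alpha^+,\gamma)<J+1/k$ for all $\gamma\ge\beta$ close enough to $\beta$. By compactness, there is a finite set $F_k\subset[\delta_k,1)$ such that for each $\gamma\in[\beta_k,\beta_{k+1}]$ some $\alpha\in F_k$ satisfies $\alpha\le\gamma$ and $\rho(\alpha,\gamma)<J+1/k$. By \eqref{eq:cmp},
\[
\min_{\alpha\in F_k}u_\alpha(x)\le\inf_{\gamma\in[\beta_k,\beta_{k+1}]}u_\gamma(x)+J+\frac1k,\qquad x\in\X.
\]
List $\bigcup_kF_k$ as a sequence $\alpha_n\uparrow1$. Taking lower limits as $k\to\infty$ gives $\liminf_nu_{\alpha_n}(x)\le u(x)+J$. The other inequality holds for every sequence tending to $1$.

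(ii) For each $k\ge1$ choose $\delta_k\in(0,1)$ with $\limsup_{\beta\uparrow1}I(\delta_k,\beta)>k$. Set $\beta_0=\delta_1$, and choose successively $\beta_k\in(0,1)$ with $\beta_k>\max\{\beta_{k-1},\delta_{k+1},1-1/k\}$ and $I(\delta_k,\beta_k)\ge k$. Since $\beta_{k-1}\ge\delta_k$,
\begin{equation}\label{eq:I}
I(\beta_{k-1},\beta_k)\ge k,\qquad k=1,2,\ldots.
\end{equation}
Let $\Xi$ be the Polish space of all sequences $\xi=(\xi_1,\xi_2,\ldots)$ of integers $\xi_k\ge2$, and let
\[
\gamma_k^\xi:=\beta_k+(\beta_{k+1}-\beta_k)/\xi_k\in(\beta_k,\beta_{k+1}).
\]
Construct the MDP $\mathcal M$ for each sequence $(\gamma_k^\xi)_{k\ge1}$. The numbers $\gamma_k^\xi$ form a countable set, so one set $D$ serves for all $\xi$. One sequence $\tau_k\to\infty$ with $\tau_k(b-\mu(\beta_k))\le1$ also serves for all $\xi$. These MDPs then have the same countable discrete state space $S$, the same action sets, and the same costs. They differ only in the destination $(\gamma_k^\xi,1,0)$ of the $k$th action entering a track, which depends only on $\xi_k$.

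Consider their union, with the state space $\X=\Xi\times S$ and with $\xi$ constant in time. Its action sets are finite, its action sets and costs do not depend on $\xi$, and its next state is a continuous function of the state and the action. Thus Assumptions~$\AS$ and $\AW$ hold. By Lemma~\ref{lm:M}, the normalized minimum is $\mu$, and Assumption~$\uB$ holds.

Let $\alpha_n\to1$. Each interval $(\beta_k,\beta_{k+1})$ contains finitely many $\alpha_n$. So there is $\xi\in\Xi$ such that none of the intervals $(\beta_k,\gamma_k^\xi]$, $k\ge1$, contains any $\alpha_n$. For large $n$ we have $\alpha_n\in(\beta_{k-1},\beta_k]$, where $k=k(n)\ge2$ and $k(n)\to\infty$. Then $\gamma^\xi_{k-1}<\alpha_n\le\beta_k<\gamma_k^\xi$. By \eqref{eq:M} and \eqref{eq:I},
\[
u_{\alpha_n}(\xi,0)\ge\rho(\alpha_n,\gamma_k^\xi)\ge\rho(\alpha_n,\beta_k+)\ge k(n)\to+\infty.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lim}]
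Under Assumptions~$\AS$ and $\uB$, \cite[Theorem 3.3]{FK} states that $w(x)=w^*=\limsup_{\alpha\uparrow1}\mu(\alpha)$ for all $x$. So $\mu(\alpha)\to w^*$ by Lemma~\ref{lm:cmp}. We use two classical facts about nonnegative sequences; see \cite[Section 1]{BFZ}. The upper Abel limit does not exceed the upper Ces\`aro limit, and a finite Abel limit is also the Ces\`aro limit. By the first fact, the last term in
\[
\mu(\alpha)\le(1-\alpha)v_\alpha(x)\le(1-\alpha)v^\pi_\alpha(x)
\]
has an upper limit of at most $w^\pi(x)=w^*$. Hence all three terms tend to $w^*$, and the second fact completes the proof.
\end{proof}

\section{Examples Separating the Assumptions}\label{s:ex}
The first example shows that both cases of Theorem~\ref{th:seq} occur, and that neither of the conditions \eqref{eq:left} and $J(\mu)<+\infty$ implies the other.

\begin{example}\label{ex:stairs}
{\rm Let $\beta_k=1-2^{-k}$, $k\ge0$. Set $\mu_1(\alpha):=1-1/k$ for $\alpha\in(\beta_{k-1},\beta_k]$, $k\ge1$, and $\mu_2(\alpha):=\mu_1(\alpha+)$. These functions differ only at the points $\beta_k$.}
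\end{example}

\begin{proposition}
The function $\mu_1$ satisfies \eqref{eq:left}, and $J(\mu_1)=+\infty$. The function $\mu_2$ violates \eqref{eq:left}, and $J(\mu_2)=0$.
\end{proposition}
\begin{proof}
The function $\mu_1$ is left-continuous, and $\mu_2$ is right-continuous. This gives \eqref{eq:left} for $\mu_1$ and $J(\mu_2)=0$. For $\mu_2$, the ratio in \eqref{eq:left} at $\beta_k$ equals $2^k/(k(k+1))$, which is unbounded. For $\mu_1$, if $\alpha\in(\beta_{i-1},\beta_i]$ and $i\le k$, then $\rho(\alpha,\beta_k+)\ge2^{i-1}/(i(i+1))$. Hence $I(\beta_l,\beta_k)\ge\inf_{i\ge l}2^{i-1}/(i(i+1))$ for all $k\ge l\ge1$, and this bound tends to $+\infty$ with $l$.
\end{proof}

The second example shows that, for costs in $[0,1]$, the value function at a single state can reveal that Assumption~$\AS$ fails.

\begin{example}\label{ex:SW}
{\rm For $\alpha\in(0,1)$ let
\[
G_n(\alpha):=1-\frac1n+\frac{\alpha^n}{1-\alpha},\qquad f(\alpha):=\inf_{n\ge1}G_n(\alpha).
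\]}
\end{example}

\begin{proposition}\label{pr:SW}
The function $f$ from Example~\ref{ex:SW} is realized by an MDP with $0\le c\le1$ satisfying Assumption~$\AW$. It is not realized by any MDP with $0\le c\le1$ satisfying Assumption~$\AS$.
\end{proposition}
\begin{proof}
We have $G_n=G_{1-1/n,\,n}$. So $f$ satisfies Theorem~\ref{th:bd}(c) with $C=\{(1-1/n,n):n\ge1\}\cup\{(1,+\infty)\}$. This proves the first assertion.

The function $f$ is nondecreasing, and $f<1$ because $n\alpha^n\to0$. Since $G_n\ge1-1/n$, each nondegenerate compact subinterval of $(0,1)$ is covered by finitely many of the closed sets $\{f=G_n\}$. One of them contains an open part of that subinterval. Each $G_n(\alpha)$ tends to $+\infty$ as $\alpha\uparrow1$. Therefore, for infinitely many $n$, $f=G_n$ on a nonempty open interval. We consider only such $n$.

Suppose that $f(\alpha)=v_\alpha(x)$ for an MDP with $0\le c\le1$ satisfying Assumption~$\AS$. Take $\alpha<\beta<\gamma$ in an interval where $f=G_n$. Let $\phi$ be a stationary policy with $v_\beta^\phi=v_\beta$, let $z$ be its cost sequence at $x$, and let $a_n:=\phi(x)$. Define $e_t$ by \eqref{eq:et} with $i=0$ and $j=n$. Since $\hat z\ge f$ with equality at $\beta$,
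\[
\sum_tz_te_t\ge G_n(\alpha)-p_2G_n(\beta)+p_3G_n(\gamma)=\sum_te_t^+.
\]
The signs of the numbers $e_t$ then force
\begin{equation}\label{eq:forced}
z_t=0\ \mbox{ for }0<t<n,\qquad z_t=1\ \mbox{ for }t>n.
\end{equation}

Let $Y:=\{y\in\X:v_1(y)=0\}$, which is a Borel set. On $Y$ we have $v_\beta^\phi=v_\beta=0$. Hence $z_t\le1-q(Y|x,a_n)$ for $t\ge1$, and \eqref{eq:forced} gives $q(Y|x,a_n)=0$. For $T<n$, \eqref{eq:forced} also gives
\[
\int_\X v_{T,1}(y)\,q(dy|x,a_n)\le z_1+\ldots+z_T=0.
\]
The set $A(x)$ is compact because $c\le1$, so a subsequence of the actions $a_n$ converges to some $a\in A(x)$. By setwise continuity, $q(Y|x,a)=0$ and $\int v_{T,1}(y)\,q(dy|x,a)=0$ for all $T$. Since $v_{T,1}\uparrow v_1$, the latter equalities imply $q(Y|x,a)=1$, a contradiction.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Be} E.F. Beckenbach, Generalized convex functions, Bull. Amer. Math. Soc. 43 (1937) 363--371.
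\bibitem{BFZ} C.J. Bishop, E.A. Feinberg, J. Zhang, Examples concerning Abel and Ces\`aro limits, J. Math. Anal. Appl. 420 (2014) 1654--1661.
\bibitem{Bl} D. Blackwell, Discrete dynamic programming, Ann. Math. Statist. 33 (1962) 719--726.
\bibitem{CS} P. Cannarsa, C. Sinestrari, Semiconcave Functions, Hamilton--Jacobi Equations, and Optimal Control, Birkh\"auser, Boston, 2004.
\bibitem{FH} E.A. Feinberg, G. He, Differential properties of objective and value functions for discounted Markov decision processes with finite state and action sets, arXiv:2610.39326, 2026.
\bibitem{FK} E.A. Feinberg, P.O. Kasyanov, MDPs with setwise continuous transition probabilities, arXiv:2103.13256, 2021.
\bibitem{FKP} E.A. Feinberg, P.O. Kasyanov, L.S. Paliichuk, Average-cost MDPs with infinite state and action sets: new sufficient conditions for optimality inequalities and equations, arXiv:2412.01594, 2024.
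\bibitem{FKZ} E.A. Feinberg, P.O. Kasyanov, N.V. Zadoianchuk, Average cost Markov decision processes with weakly continuous transition probabilities, Math. Oper. Res. 37 (2012) 591--607.
\bibitem{HL} O. Hern\'andez-Lerma, Average optimality in dynamic programming on Borel spaces: unbounded costs and controls, Systems Control Lett. 17 (1991) 237--242.
\bibitem{KS} S. Karlin, W.J. Studden, Tchebycheff Systems: With Applications in Analysis and Statistics, Interscience, New York, 1966.
\bibitem{LSS} E. Lehrer, E. Solan, O.N. Solan, The value functions of Markov decision processes, Oper. Res. Lett. 44 (2016) 587--591.
\bibitem{Schal} M. Sch\"al, Average optimality in dynamic programming with general state space, Math. Oper. Res. 18 (1993) 163--172.
\end{thebibliography}

\end{document}
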